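# Exact Learning of Ontologies Whose Axioms Are Data Retrieval Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive data retrieval example $(\mathcal A,A(a))$ can itself be read as an axiom: whatever simulates $a$ in $\mathcal A$ is an instance of $A$. TBoxes made of such axioms extend $\mathcal{EL}_{\mathsf{lhs}}$ by shared subconcepts and greatest fixpoints. We ask whether they can be learned from data retrieval examples with membership and equivalence queries. We give polynomial time algorithms (i) when the left-hand sides have no directed cycles, although they may then be exponentially more succinct than concept expressions, and (ii) when the left-hand sides are arbitrary and no concept name depends on itself. Cycles and recursion cannot be combined. One cyclic axiom on top of a known $\mathcal{EL}_{\mathsf{lhs}}$ TBox defeats every polynomial learner whose hypotheses are entailed by the target, and every one whose hypotheses are polynomial in the target.

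## 1 Introduction

A domain expert who cannot write down an ontology can often still say what follows from a concrete piece of data. Konev, Ozaki and Wolter [9, 10] model this situation in Angluin's framework of exact learning [1]. The learner knows the vocabulary of a target TBox $\mathcal T$ and may ask two kinds of questions:

- Does the assertion $D(a)$ follow from $\mathcal T$ and the ABox $\mathcal A$?
- Is the TBox $\mathcal H$ equivalent to $\mathcal T$, and if not, on which example $(\mathcal A,D(a))$ do they differ?

They prove that $\mathcal{EL}_{\mathsf{lhs}}$ TBoxes, which have only concept names on the right-hand side, are learnable in polynomial time. The main step unfolds the ABox of a counterexample into a small tree, because only trees can stand on the left of an $\mathcal{EL}$ inclusion. We ask what happens if the mismatch is removed from the other side: *can TBoxes still be learned when arbitrary ABoxes are allowed as left-hand sides?*

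We call this language $\mathcal{EL}^{si}_{\mathsf{lhs}}$, since its left-hand sides are the simulation quantifiers of Lutz, Piro and Wolter [11]. Reasoning remains polynomial, and two things are gained. The first is sharing: the concept $C_n$ given by $C_0=B$ and $C_{i+1}=\exists r.C_i\sqcap\exists s.C_i$ has exponential length but is described by $n+1$ individuals. The second is cycles: the example $(\{\mathsf{waitsFor}(a,a)\},\mathsf{Blocked}(a))$ becomes the axiom that whoever starts an infinite chain of waiting is blocked. This axiom entails no non-trivial $\mathcal{EL}$ subsumption, so the reduction to learning from subsumptions used in [9] is unavailable.

We show that TBoxes with acyclic left-hand sides are learnable in time polynomial in their shared size (Theorem 1). The bounds in [8, 9, 10] are polynomial in the tree size, which can be exponentially larger. We then show that non-recursive TBoxes are learnable in polynomial time even with cyclic left-hand sides (Theorem 2).

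When both features are present, we prove an exponential lower bound (Theorem 3). It excludes polynomial learning with positive equivalence queries and also with bounded ones. The algorithms in [8, 9] and ours are both positive and bounded. The same construction shows, with neither restriction, that a single cyclic concept is not polynomially learnable under a known $\mathcal{EL}_{\mathsf{lhs}}$ TBox. Ordinary $\mathcal{EL}$ concepts are learnable in that setting, as Funk, Jung and Lutz have shown [5]. We leave open the case of TBox learners that use hypotheses which are unsound and also unbounded in size.

Greatest fixpoints were used by Baader and Distel [3] to axiomatise a given finite interpretation. Grosser and Lutz [7] read positive examples as rules matched by simulation in order to fit an ontology to a given sample. Neither paper concerns the query complexity of exact learning. Our algorithms borrow frontiers, used for learning in [4, 6], and the list refinement of Angluin, Frazier and Pitt [2], adapted to $\mathcal{EL}_{\mathsf{lhs}}$ in [8]. The new ingredients are a procedure that extracts the shared subconcepts of the target one at a time, and a lower bound based on orbits of the symmetric group. Proofs are given in the appendices.

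## 2 Preliminaries

Fix a finite signature $\Sigma$ of concept names $\Sigma_C$ and role names $\Sigma_R$, known to the learner. A *graph* is a finite $\Sigma$-interpretation. We identify graphs with ABoxes, allowing assertions $\top(a)$. The *label* $\ell(x)$ of a node $x$ is the set of concept names true at $x$. A node always comes with the part of its graph reachable from it, and its size is the size of that part.

A *simulation* between two interpretations is a relation $S$ such that, for $(x,y)\in S$, we have $\ell(x)\subseteq\ell(y)$ and every $r$-successor of $x$ is related to an $r$-successor of $y$. We write $x\preceq y$, and say that $y$ *simulates* $x$, if some simulation contains $(x,y)$. This preorder is decidable in polynomial time on graphs. Its equivalence is written $\equiv$ and its strict part $\prec$. A set $Y$ *covers* $x$ if $x\preceq y$ for some $y\in Y$. The direct product satisfies $z\preceq x\times y$ iff $z\preceq x$ and $z\preceq y$.

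We also use bounded simulation. The relation $\preceq_0$ is total, and $x\preceq_{e+1}y$ holds if $\ell(x)\subseteq\ell(y)$ and every $r$-successor of $x$ is $\preceq_e$ some $r$-successor of $y$. The corresponding equivalence is $\equiv_e$.

An $\mathcal{EL}^{si}_{\mathsf{lhs}}$ *TBox* $\mathcal T$ is a finite set of inclusions $m\sqsubseteq A$, where $A\in\Sigma_C$ and the *body* $m$ is a node of a graph $M$. An element $x$ *violates* $m\sqsubseteq A$ if $m\preceq x$ and $A\notin\ell(x)$. A *model* of $\mathcal T$ is an interpretation without such elements. The size $|\mathcal T|$ is the size of $M$ plus the number of inclusions plus $|\Sigma|$. Tree-shaped bodies give exactly $\mathcal{EL}_{\mathsf{lhs}}$.

We say that $\mathcal T$ has *acyclic bodies* if $M$ has no directed cycle. It is *non-recursive* if the concept names can be given ranks in $\{0,\dots,|\Sigma_C|-1\}$ so that, for each $m\sqsubseteq A\in\mathcal T$, all names occurring in the body $m$ have smaller rank than $A$. The learner is not told the ranks.

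The *closure* $\mathrm{cl}_{\mathcal T}(G)$ of a graph is obtained by adding $A$ to $\ell(x)$ as long as some $x$ violates some $m\sqsubseteq A\in\mathcal T$. We write $\mathrm{cl}_{\mathcal T}(x)$ for $x$ viewed in the closure, and omit the subscript for the target. A node is *closed* if the graph reachable from it is a model of the target.

**Lemma 1.**

1. *$(\mathcal T,G)\models D(a)$ iff the $\mathcal{EL}$ concept $D$ holds at $a$ in $\mathrm{cl}_{\mathcal T}(G)$. Moreover, $\mathcal T\models a\sqsubseteq A$ iff $(\mathcal T,G)\models A(a)$.*
2. *If $x\preceq y$ then $\mathrm{cl}_{\mathcal T}(x)\preceq\mathrm{cl}_{\mathcal T}(y)$.*
3. *Between graphs with at most $N$ and $N'$ nodes, $\preceq_{NN'}$ coincides with $\preceq$.*

We use the *data retrieval framework* of [9]. An example $(\mathcal A,D(a))$, with $D$ an $\mathcal{EL}$ concept, is positive for $\mathcal T$ if $(\mathcal T,\mathcal A)\models D(a)$. A *membership query* asks whether an example is positive for the target. An *equivalence query* submits a hypothesis $\mathcal H$ and receives either 'yes' or an example on which $\mathcal H$ and the target differ. By Lemma 1, 'yes' means logical equivalence, and the learner can compute closures with atomic membership queries.

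A class is *polynomially exact learnable* if a deterministic algorithm identifies every target in it, and its running time is at every moment polynomial in $|\mathcal T|$ and the largest counterexample received so far. Its equivalence queries are *positive* if always $\mathcal T\models\mathcal H$, and *bounded* if $|\mathcal H|$ is always polynomial in $|\mathcal T|$.

If $\mathcal T\models\mathcal H$ and $(\mathcal A,D(a))$ is a counterexample, then $\mathrm{cl}_{\mathcal H}(\mathcal A)$ is a model of $\mathcal H$ and $\mathcal A$ in which $D(a)$ fails. It is therefore not a model of $\mathcal T$. We call its restriction to $\Sigma$ the *countermodel*.

## 3 Polynomial Time Learnability

Throughout this section $n=|\mathcal T|$. The algorithms in [8, 9] measure progress by the number of nodes in a tree, which is no longer polynomial in $n$. We instead collect nodes that correspond to individual nodes of $M$. Both algorithms use the same procedure for this.

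**Extending a Library.** Let $\Omega$ be the node that has all concept names and a loop for every role. A *search space* is a sequence $\mathcal K_0,\mathcal K_1,\dots$ of classes of closed nodes with the three properties below. A *$j$-weakening* of a node $x$ is a fresh node with label $\ell(x)$ whose $r$-successors lie in $\mathcal K_j$ and are covered by the $r$-successors of $x$, for every $r$.

- **(K1)** $\mathcal K_0\subseteq\{\Omega\}$, and the successors of nodes in $\mathcal K_{j+1}$ lie in $\mathcal K_j$.
- **(K2)** Every $j$-weakening of a node in $\mathcal K_{j+1}$ lies in $\mathcal K_{j+1}$.
- **(K3)** For $c\in\mathcal K_{j+1}$, the learner can compute in polynomial time a set $\mathrm{Lab}(c)\subseteq\mathcal K_{j+1}$ of nodes $\prec c$. It covers every $x\in\mathcal K_{j+1}$ such that $x\prec c$ and, for all $r$, the $r$-successors of $x$ cover those of $c$.

For $x$ as in (K3) we have $\ell(x)\subsetneq\ell(c)$. All time bounds may also depend polynomially on the data defining the search space.

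**Lemma 2.** *For $c\in\mathcal K_j$ one can compute, in time polynomial in $|c|$ and $j$, a* frontier *$\mathrm{Fr}_j(c)\subseteq\mathcal K_j$: a set of nodes $\prec c$ that covers every $x\in\mathcal K_j$ with $x\prec c$.*

Taking frontiers repeatedly may produce large graphs and long chains. We control both by rounding. A *library* consists of finite sets $L_j\subseteq\mathcal K_j$ such that $L_0=\mathcal K_0$ and the successors of nodes in $L_{j+1}$ lie in $L_j$. Put $L_j(e)=\{y\in L_j\mid y\preceq e\}$.

If the successors of $x$ lie in $\mathcal K_j$, the *rounding* $\lfloor x\rfloor$ is the $j$-weakening obtained by replacing each $r$-edge from $x$ to a node $e$ by $r$-edges to all of $L_j(e)$. The *weight* $w(x)$ is the number of names and outgoing edges at the root of $\lfloor x\rfloor$. Thus $w(x)\le n+n|L_j|$. For $x,x'$ with successors in $\mathcal K_j$,

$$x'\prec\lfloor x\rfloor\quad\text{implies}\quad w(x')<w(x).\tag{W}$$

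Indeed, every name and edge of $\lfloor x'\rfloor$ is one of $\lfloor x\rfloor$, and equality would give $\lfloor x\rfloor\equiv\lfloor x'\rfloor\preceq x'$.

Call $c\in\mathcal K_j$ *tight* if, for some node $q$ of $M$, it is $\preceq$-minimal among the nodes of $\mathcal K_j$ that simulate $q$. A node *matches* a set $Q\subseteq M$ if it simulates a member of $Q$. The next lemma says that whenever rounding loses a match, a new tight node can be found.

**Lemma 3.** *Let the successors of $x$ lie in $\mathcal K_d$. Suppose that $x$ matches $Q$, that $\lfloor x\rfloor$ does not, and that the learner can test in polynomial time whether a $d$-weakening of $x$ matches $Q$. Then it can find $1\le j\le d$ and a tight $c\in\mathcal K_j$, with successors in $L_{j-1}$, that is equivalent to no member of $L_j$. The time is polynomial in $d$, $|\Sigma|$, $|x|$ and the size of the library.*

**TBoxes with Acyclic Bodies.** Under recursion, a name removed from a closed node may simply be derived again. We therefore use only labels that earlier counterexamples justify.

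Let $G$ be an acyclic model of $\mathcal T$. A node $x$ is *supported* if, for every $y$ reachable from $x$ and every name $A\notin\ell(y)$, some $g\in G$ has $y\preceq g$ and $A\notin\ell(g)$. Let $\mathcal K_j$ consist of the supported acyclic nodes of height less than $j$, and put

$$\mathrm{Lab}(c)=\{c\times g\mid g\in G,\ c\not\preceq g\}.$$

Let $M^G$ be $M$ with each node $q$ relabelled by $\bigcap\{\ell(g)\mid g\in G,\ q\preceq g\}$, where the empty intersection is $\Sigma_C$. The same relabelling appears in [7]. We write $q^G$ for $q$ viewed in $M^G$.

**Lemma 4.** *These classes form a search space, and each of its tight nodes is equivalent to some $q^G$.*

A *violation* is an acyclic node that has closed successors and violates an inclusion of $\mathcal T$. Algorithm 1 keeps a model $G$, a set $L$ that defines the library $L_j=L\cap\mathcal K_j$, and a list $S=s_1,\dots,s_k$ of violations. Rounding does not depend on $j$ here, because $y\preceq e$ implies that $y$ is no higher than $e$.

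**Algorithm 1** Learning TBoxes with acyclic bodies

1. Start with $G$, $L$ and $S$ empty.
2. Submit $\mathcal H=\{s\sqsubseteq A\mid s\in S,\ A\in\ell(\mathrm{cl}(s))\}$. On 'yes', return $\mathcal H$.
3. From the countermodel compute a violation $x$ that violates no inclusion of $\mathcal H$. Add the proper descendants of $x$ to $G$.
4. Let $i$ be least such that $s_i\not\preceq x$ and $s_i\times x$ is a violation, and put $z=s_i\times x$. If there is no such $i$, put $i=k+1$ and $z=x$.
5. If $\lfloor z\rfloor$ is a violation, set $s_i:=\lfloor z\rfloor$. Otherwise add to $L$ the node given by Lemma 3 and empty $S$.
6. Go to Line 2.

**Lemma 5.** *Each round of Algorithm 1 can be carried out in time polynomial in $n$, the counterexample and the stored data. At all times $|L|\le n(n^2+1)$ and $k\le n$.*

By (W), each replacement of an entry of $S$ lowers its weight. Hence there are at most $n(n+n|L|+1)+1$ rounds between two extensions of $L$, and polynomially many rounds in total. Each round adds polynomially much to $G$. The bodies of $\mathcal H$ use only $L$ and at most $n$ further nodes, and $\mathcal T\models\mathcal H$ by Lemma 1. This proves:

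**Theorem 1.** *$\mathcal{EL}^{si}_{\mathsf{lhs}}$ TBoxes with acyclic bodies are polynomially exact learnable, using atomic membership queries and positive bounded equivalence queries.*

**Non-Recursive TBoxes.** To handle cyclic bodies we learn a deep truncation and fold it back. Let $x^{[0]}=\Omega$. Let $x^{[j+1]}$ have label $\ell(x)$ and an $r$-edge to $y^{[j]}$ for each $r$-successor $y$ of $x$. The nodes $y^{[j]}$ are shared, so $x^{[d]}$ has polynomial size.

Let $\mathcal K_0=\{\Omega\}$, and let $\mathcal K_{j+1}$ consist of the closed nodes with successors in $\mathcal K_j$. Write $c-B$ for a fresh node with the successors of $c$ and label $\ell(c)\setminus\{B\}$, and put

$$\mathrm{Lab}(c)=\{c-B\mid B\in\ell(c),\ c-B\text{ is closed}\}.$$

In Lemmas 6–8, $\mathcal T$ is non-recursive.

**Lemma 6.** *These classes form a search space. Given a node $a$, a name $A\in\ell(\mathrm{cl}(a))\setminus\ell(a)$ and $d\ge1$, one can compute in time polynomial in $n$, $d$ and $|a|$ a node $c\preceq\mathrm{cl}(a^{[d]})$ such that $c\equiv\mathrm{cl}(m^{[d]})$ for some $m\sqsubseteq A\in\mathcal T$.*

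The node $\Omega$ causes inferences that the original graph does not have. Without recursion they stay close to $\Omega$.

**Lemma 7.** *If $x$ lies in a graph with at most $N$ nodes and $j\ge n^2N+e$, then $\mathrm{cl}(x^{[j]})\equiv_e\mathrm{cl}(x)$.*

The procedure $\mathrm{Fold}(c,t)$ builds a graph on a set $W$ of nodes, initially $\{c\}$, keeping their labels. It treats every $y\in W$, every role $r$ and every $\preceq$-maximal $r$-successor $y'$ of $y$ in the original graph as follows. If no member of $W$ is $\equiv_{t^2}y'$, it adds $y'$ to $W$. It then draws an $r$-edge from $y$ to the member of $W$ that is $\equiv_{t^2}y'$. It fails as soon as $|W|>t$. Otherwise it returns $c$ as a node of the new graph.

**Lemma 8.** *If $t\ge n$, $d\ge3t^3$ and $c\equiv\mathrm{cl}(m^{[d]})$ with $m\in M$, then $\mathrm{Fold}(c,t)$ returns a node equivalent to $\mathrm{cl}(m)$.*

**Algorithm 2** Learning non-recursive TBoxes

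Start with $\mathcal H=\emptyset$. In round $t=1,2,\dots$:

1. Submit $\mathcal H$. On 'yes', return $\mathcal H$. Otherwise let $J$ be the countermodel, with $N$ nodes, and put $d=3t^3N$.
2. For each name $A$ that $\mathrm{cl}$ adds somewhere in $J$, choose a node $a$ where it is added and perform Lines 3–5.
3. Compute $c$ by Lemma 6, and let $b$ be $\mathrm{Fold}(c,t)$ with $A$ deleted from all labels.
4. If folding failed or $\mathcal T\not\models b\sqsubseteq A$, skip this $A$.
5. Delete concept assertions from $b$, one at a time, as long as $\mathcal T\models b\sqsubseteq A$ is preserved. Add $b\sqsubseteq A$ to $\mathcal H$.

From round $n$ on, every round accounts for a new inclusion of $\mathcal T$. This gives:

**Theorem 2.** *Non-recursive $\mathcal{EL}^{si}_{\mathsf{lhs}}$ TBoxes are polynomially exact learnable, using atomic membership queries and at most $2|\mathcal T|$ positive bounded equivalence queries.*

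## 4 Limits of Polynomial Time Learnability

The lower bounds in [8, 9] hide a secret path behind a known tree that the TBox generates. We keep their adversary strategy, which goes back to [1], and the idea of masking a secret by known structure. Their construction needs existential restrictions on the right-hand side, which we do not have.

Our secret is a leaf of a body, masked by its siblings $q_1,\dots,q_n$. To examine the leaf, the learner needs nodes that simulate the siblings and little else. We make the leaf a successor of each sibling as well, and use recursion to make such nodes exponentially large for anyone who does not know the secret.

Let $n\ge2$, $k=8n^2$ and $B=\{1,\dots,k\}^2$. For $p\in B$, the *cross* $Y_p$ is the set of points that share a coordinate with $p$. Any two crosses meet, and each point lies in fewer than $2k$ crosses. Let $\pi_r,\pi_s$ be permutations that generate the symmetric group on $B$.

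The signature has roles $r,s,v$ and concept names $A$, $Z$ and $P_{i,p}$, for $1\le i\le n$ and $p\in B$. The names $P_{i,p}$ with a fixed $i$ form *row* $i$, and $\mathbf P$ is the union of the rows. The $\mathcal{EL}_{\mathsf{lhs}}$ TBox $\mathcal T_0$ contains, for all $i$, $p$ and $u\in\{r,s\}$,

$$\exists u.P_{i,\pi_u(p)}\sqsubseteq P_{i,p},\tag{1}$$

$$\exists v.\mathop{\sqcap}_{i'\le n,\ p'\in Y_p}P_{i',p'}\sqsubseteq P_{i,p}.\tag{2}$$

For $\sigma\subseteq\mathbf P$, the body $m_\sigma$ has the following nodes:

- the root, with label $\{Z\}$ and $v$-edges to $q_1,\dots,q_n$;
- nodes $q_i$, labelled by $\mathbf P$ without row $i$, each with an $r$-loop, an $s$-loop, and $v$-edges to $q_1,\dots,q_n$ and $o$;
- a leaf $o$ with label $\sigma$.

The targets are $\mathcal T_\sigma=\mathcal T_0\cup\{m_\sigma\sqsubseteq A\}$. Their size is polynomial in $n$.

Call a node *light* if it lacks at most $n$ names of $\mathbf P$. Let $\mathrm{cl}^*(G)$ be $\mathrm{cl}_{\mathcal T_0}(G)$ with $A$ added at each node that simulates $m_\emptyset$ by a simulation relating $q_1,\dots,q_n$ only to light nodes. This operator does not mention $\sigma$, yet it gives the right answers for almost all targets.

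**Lemma 9.** *Let $\sigma$ contain each name of $\mathbf P$ independently with probability $1/(2n)$. If $G$ has $N$ nodes, then $\mathrm{cl}_{\mathcal T_\sigma}(G)\ne\mathrm{cl}^*(G)$ with probability at most $2N\cdot2^{-n}$.*

To answer equivalence queries we use graphs $G_\tau$, for $\tau\in B^n$. For all $i\le n$ and $p,p'\in B$ there is a node $(i,p,p')$ with label $\mathbf P\setminus\{P_{i,p},P_{i,p'}\}$. It has

- one $u$-edge, to $(i,\pi_u(p),\pi_u(p'))$, for each $u\in\{r,s\}$;
- a $v$-edge to $(i',\tau_{i'},p'')$ for each $i'\le n$, where $p''$ is a fixed point of the set $Y_p\cap Y_{p'}$.

The root $g_\tau$ has label $\mathbf P\cup\{Z\}$ and $v$-edges to the nodes $(i,\tau_i,\tau_i)$. By construction, $G_\tau$ is a model of (1) and (2), and has polynomial size. Its nodes are light, and relating $q_i$ to all $(i,p,p')$ shows that $\mathrm{cl}^*$ adds $A$ at $g_\tau$.

**Lemma 10.** *Let $\mathcal H$ have fewer than $2^n$ inclusions. Then $E\notin\ell(\mathrm{cl}^*(h))$ for some $h\sqsubseteq E\in\mathcal H$, or $A\notin\ell(\mathrm{cl}_{\mathcal H}(g_\tau))$ for some $\tau$.*

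If the learner has only to guess one body, a single small graph serves as the negative counterexample. Let $m^+$ be $m_\emptyset$ with $\mathbf P$ added to the label of its root.

**Lemma 11.** *If $h\preceq g_\tau$ for all $\tau$, then $h\preceq m^+$. Moreover, $A\notin\ell(\mathrm{cl}^*(m^+))$.*

An oracle that answers according to $\mathrm{cl}^*$ now gives the lower bound.

**Theorem 3.** *For every learning algorithm and all large $n$, there is a run on some target $\mathcal T_\sigma$ in which the total size of the queries and the output exceeds $2^{n/2}$. Each counterexample up to that point has size polynomial in $n$ or is an inclusion of the current hypothesis that $\mathcal T_\sigma$ does not entail. Furthermore:*

1. *$\mathcal{EL}^{si}_{\mathsf{lhs}}$ is not polynomially exact learnable with positive equivalence queries, nor with bounded ones.*
2. *If hypotheses have the form $\mathcal T_0\cup\{h\sqsubseteq A\}$, with $A$ not occurring in $h$, then no algorithm learns the targets $\mathcal T_\sigma$ polynomially.*

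The second kind of counterexample cannot be replaced by small ones for this oracle. Fix $N$ polynomial in $n$, and let $\varepsilon=2N\cdot2^{-n}$. Extend $\mathcal T_0$ by $K$ inclusions with right-hand side $A$, each body being a conjunction of $K$ independent random $m_\sigma$. At a given node of a graph with at most $N$ nodes, this hypothesis disagrees with $\mathrm{cl}^*$ with probability at most $(K\varepsilon)^K$. For a suitable polynomial $K$ and large $n$, a union bound gives a hypothesis that agrees with $\mathrm{cl}^*$ on all these graphs. A learner can thus force a larger counterexample, and the definition then grants it more time.

## 5 Future Work

We do not know whether forcing large counterexamples in this way makes all of $\mathcal{EL}^{si}_{\mathsf{lhs}}$ polynomially exact learnable in the unrestricted sense. By Theorem 3, such an algorithm would still have runs of length $2^{n/2}$ on targets of size polynomial in $n$. Another question concerns TBoxes that have both recursion and cycles, but in which no name occurring in a cyclic body depends on a recursively defined name. None of our three theorems decides this case.

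## A Simulations and Closures

**Proof of Lemma 1.** Let $S$ be a simulation from $G$ to a model $\mathcal I$ of $\mathcal T$. Suppose a closure step adds $A$ at $x$ because $m\preceq x$. For $(x,y)\in S$ we have $m\preceq y$, so $A\in\ell(y)$. Hence $S$ remains a simulation from $\mathrm{cl}_{\mathcal T}(G)$ to $\mathcal I$.

Point 1 follows, since simulations preserve $\mathcal{EL}$ concepts and $\mathrm{cl}_{\mathcal T}(G)$ is itself a model of $\mathcal T$ and $G$. For Point 2, take for $\mathcal I$ the closure of the graph of $y$. For Point 3, the decreasing sequence of relations $\preceq_e$ on at most $NN'$ pairs is stable after $NN'$ steps, and its limit is the greatest simulation. ❑

## B Proofs for Extending a Library

**Proof of Lemma 2.** Put $\mathrm{Fr}_0(\Omega)=\emptyset$. For $c\in\mathcal K_{j+1}$ and each role $r$, let $E_r$ contain one node from each $\equiv$-class of maximal $r$-successors of $c$. For $e\in E_r$, let $c_{r,e}$ be the $j$-weakening of $c$ with $r$-successors $(E_r\setminus\{e\})\cup\mathrm{Fr}_j(e)$ and $r'$-successors $E_{r'}$ for $r'\ne r$. Put

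$$\mathrm{Fr}_{j+1}(c)=\mathrm{Lab}(c)\cup\{c_{r,e}\mid r\in\Sigma_R,\ e\in E_r\}.$$

By (K2), $c_{r,e}\in\mathcal K_{j+1}$. Its $r$-successors do not cover $e$, so $c_{r,e}\prec c$.

Let $x\in\mathcal K_{j+1}$ with $x\prec c$. If for all $r$ the $r$-successors of $x$ cover $E_r$, then $\mathrm{Lab}(c)$ covers $x$. Otherwise they fail to cover some $e\in E_r$. Each $r$-successor of $x$ is then covered by $E_r\setminus\{e\}$ or is $\prec e$. In the latter case it is covered by $\mathrm{Fr}_j(e)$, by induction. Hence $x\preceq c_{r,e}$.

The time is polynomial if the frontier of each node below $c$ is computed once per level and shared. ❑

**Proof of Lemma 3.** Let $e\in\mathcal K_j$. A *probe at $(j,e)$* is a Boolean function $\varphi$ on finite subsets of $\{y\in\mathcal K_j\mid y\preceq e\}$ that the learner can evaluate and that has the following form, for some unknown family $\mathcal Q$ of subsets of $M$:

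$$\varphi(Y)=1\quad\text{iff}\quad Y\text{ covers all members of some }Q'\in\mathcal Q.$$

Probes are monotone. A probe is *critical* if $\varphi(\{e\})=1$ and $\varphi(L_j(e))=0$. There is no critical probe at level $0$, since $L_0=\mathcal K_0$.

*Descending.* Let $e$ have successors in $\mathcal K_j$. Let $\psi$ be a test that tells whether a $j$-weakening of $e$ simulates all members of some $Q'\in\mathcal Q$. Suppose that $\psi$ accepts a copy of $e$ and rejects $\lfloor e\rfloor$. We construct a critical probe at level $j$.

List the outgoing edges of $e$ as $(r_1,e_1),\dots,(r_k,e_k)$. Let $z_i[Y]$ be the weakening with

- $r_h$-edges to $L_j(e_h)$ for $h<i$,
- $r_i$-edges to $Y$, and
- an $r_h$-edge to $e_h$ for $h>i$.

Then $z_1[\{e_1\}]$ is a copy of $e$, $z_i[L_j(e_i)]=z_{i+1}[\{e_{i+1}\}]$, and $z_k[L_j(e_k)]=\lfloor e\rfloor$. So for some $i$, the function $Y\mapsto\psi(z_i[Y])$ is $1$ on $\{e_i\}$ and $0$ on $L_j(e_i)$.

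This function is a probe at $(j,e_i)$. For a given $q\in M$, the relation $q\preceq z_i[Y]$ may fail for all $Y$, because of the label or of a role other than $r_i$. Otherwise it holds exactly when $Y$ covers those $r_i$-successors of $q$ that the fixed $r_i$-successors do not cover. To obtain the new family, discard each $Q'$ that contains a node of the first kind, and replace every other $Q'$ by the set of these uncovered successors.

*The search.* Descending from $x$, with the given test and $\mathcal Q=\{\{q\}\mid q\in Q\}$, yields a critical probe at level $d$. Given a critical probe $\varphi$ at $(j,e)$, put $c=\lfloor e\rfloor$, which lies in $\mathcal K_j$ by (K2). There are three cases.

1. $\varphi(\{c\})=0$. Descend from $e$ with $\psi(z)=\varphi(\{z\})$ to a critical probe at level $j-1$.

2. $\varphi(\{c\})=1$ and $\varphi(\mathrm{Fr}_j(c))=1$. Replace the members $f$ of the frontier by $L_j(f)$, one at a time. The final set is contained in $L_j(e)$, so the value changes to $0$ when some $f$ is replaced. Let $Y_0$ be the contribution of the other members at that moment. Then $Y\mapsto\varphi(Y_0\cup Y)$ is a critical probe at $(j,f)$, and $w(f)<w(e)$ by (W).

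3. $\varphi(\{c\})=1$ and $\varphi(\mathrm{Fr}_j(c))=0$. Return $c$. Some $q\preceq c$ in $M$ is not covered by the frontier, so $c$ is tight by Lemma 2. If $c$ were equivalent to some $y\in L_j$, then $y\in L_j(e)$ and $\varphi(L_j(e))=1$, which is false.

Case 1 occurs fewer than $d$ times, and Case 2 occurs at most $|\Sigma_C|+|\Sigma_R||L_{j-1}|$ times at level $j$. Frontiers are requested only for roundings, which consist of one node on top of the library. Evaluating a probe takes one test on a weakening of $x$. This weakening consists of a path of at most $d$ fresh nodes, together with nodes of $x$, of the library, and of the roundings and frontiers computed so far. Its size is therefore polynomial. ❑

## C Proofs for TBoxes with Acyclic Bodies

**Proof of Lemma 4.** Supported nodes are closed: if $y$ violated $m\sqsubseteq A$, so would a node $g\succeq y$ of $G$ lacking $A$. Property (K1) holds with $\mathcal K_0=\emptyset$. Property (K2) holds because a weakening of $x$ has the label of $x$ and is simulated by $x$.

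The nodes of $G$ are supported, and so are products of supported nodes. Thus $\mathrm{Lab}(c)\subseteq\mathcal K_{j+1}$, and its members are $\prec c$. Given $x$ as in (K3), choose $A\in\ell(c)\setminus\ell(x)$ and $g\succeq x$ in $G$ lacking $A$. Then $c\not\preceq g$ and $x\preceq c\times g$. This proves (K3).

Next, let $q\preceq y$ with $y$ supported. If $A\notin\ell(y)$, some $g\succeq y\succeq q$ lacks $A$, so $A\notin\ell(q^G)$. The pairs $(q^G,y)$ of this kind therefore form a simulation:

$$q\preceq y\ \text{ implies }\ q^G\preceq y\qquad\text{for supported }y.$$

Taking $y\in G$ shows that the nodes $q^G$ are themselves supported. Now let $c$ be minimal in $\mathcal K_j$ above $q$. Then $q\preceq q^G\preceq c$. The node $q^G$ is no higher than $c$, so it lies in $\mathcal K_j$. Hence $c\equiv q^G$. ❑

**Proof of Lemma 5.** *Line 3.* For a node $y$ of the countermodel, let $y^{(0)}$ be a leaf with label $\ell(y)$. Let $y^{(h+1)}$ have label $\ell(y)$ and an $r$-edge to $y'^{(h)}$ for each $r$-successor $y'$ of $y$. Since $y^{(h)}\preceq y$ and the labels agree, $y^{(h)}$ violates no inclusion of $\mathcal H$.

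If $y$ violates $m\sqsubseteq A\in\mathcal T$, then so does $y^{(h)}$, where $h<n$ is the height of $m$. Take the least $h$ for which some $y^{(h)}$ is not closed, and let $x$ be this node. Its proper descendants are closed, so $G$ remains a model. Supported nodes stay supported when $G$ grows.

*Lines 4 and 5.* The successors of $x$, of each $s_i\times x$ and of their weakenings are supported, hence closed. Such a node is a violation iff it is not closed, which the learner can test. Put $Q=\{m\mid m\sqsubseteq A\in\mathcal T,\ A\notin\ell(z)\}$. A weakening of $z$ matches $Q$ iff it is a violation. So Lemma 3 applies, with $d$ the height of $z$.

*The size of $L$.* As $G$ grows, the labels of $M^G$ only shrink, so $M^G$ takes at most $n^2+1$ values. By Lemma 4, each node added to $L$ is equivalent to a node of one of these graphs. The added nodes are pairwise inequivalent by Lemma 3, since equivalent acyclic nodes have equal height. Thus $|L|\le n(n^2+1)$.

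*The length of $S$.* Following [2], we prove the invariant

$$\text{if }i<j\text{ and }s_j\text{ violates }m\sqsubseteq A\in\mathcal T,\text{ then }m\not\preceq s_i.$$

Suppose $x$ violates $m\sqsubseteq A$ and $m\preceq s_i$. Then $s_i\sqsubseteq A\in\mathcal H$, so $s_i\not\preceq x$. Also $s_i\times x$ violates $m\sqsubseteq A$. Hence the index $i^*$ chosen in Line 4 is at most $i$. In other words, no entry before $i^*$ simulates the body of an inclusion violated by $x$.

Every inclusion violated by the new entry $\lfloor z\rfloor$ is violated by $x$ or by the entry it replaces. This preserves the invariant for $j=i^*$. The new entry is simulated by the entry it replaces, if there is one. This preserves the invariant for $i=i^*$.

Each entry violates some inclusion, and by the invariant no two violate the same one. Thus $k\le n$. ❑

## D Proofs for Non-Recursive TBoxes

**Proof of Lemma 6.** Property (K1) holds by definition. For (K2), an inclusion violated by a weakening of $x$ would be violated by $x$.

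Let $c$ be closed. Since $c-B\preceq c$, the node $c-B$ can violate only inclusions with right-hand side $B$. Their bodies do not contain $B$. Therefore

$$c-B\text{ is not closed}\quad\text{iff}\quad m\preceq c\text{ for some }m\sqsubseteq B\in\mathcal T.\tag{3}$$

For $x$ as in (K3), choose $B\in\ell(c)\setminus\ell(x)$ of least rank. Then $x\preceq c-B$. Suppose $m\preceq c$ for some $m\sqsubseteq B\in\mathcal T$. The names in $\ell(m)$ lie in $\ell(c)$ and have smaller rank than $B$, so they lie in $\ell(x)$. The successors of $x$ cover those of $c$, so $m\preceq x$. As $x$ is closed, $B\in\ell(x)$, a contradiction. By (3), $c-B$ is closed, which proves (K3).

If $q\preceq c\in\mathcal K_j$, then $q^{[j]}\preceq c$ by induction on $j$, and so $\mathrm{cl}(q^{[j]})\preceq c$. Also $q\preceq\mathrm{cl}(q^{[j]})\in\mathcal K_j$. Hence a minimal node of $\mathcal K_j$ above $q$ is equivalent to $\mathrm{cl}(q^{[j]})$. In particular, each level has at most $n$ tight nodes up to equivalence.

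Let $Q=\{m\mid m\sqsubseteq A\in\mathcal T\}$. By (3), the learner can test whether a closed node matches $Q$. Start with $L_j=\emptyset$ for $j\ge1$ and with $x=\mathrm{cl}(a^{[d]})$. This node matches $Q$, because $\mathrm{cl}(a)$ does and $\mathrm{cl}(a)\preceq x$. Repeat the first applicable step:

- If $\lfloor x\rfloor$ does not match $Q$, extend the library by Lemma 3.
- If some $f\in\mathrm{Fr}_d(\lfloor x\rfloor)$ matches $Q$, replace $x$ by $f$.
- Otherwise return $c=\lfloor x\rfloor$.

The library is extended at most $nd$ times. Between extensions, each step lowers $w(x)$ by (W). The node $x$ is always the initial node or a member of the frontier of a rounding, so the time is polynomial. The returned node is below $\mathrm{cl}(a^{[d]})$ and is minimal in $\mathcal K_d$ above some $m\in Q$. ❑

**Proof of Lemma 7.** We show by induction on $k$ that, for all nodes $y$ of the graph and all $j\ge knN$, each name of rank less than $k$ in $\ell(\mathrm{cl}(y^{[j]}))$ lies in $\ell(\mathrm{cl}(y))$. The case $k=0$ is vacuous.

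Let $j\ge(k+1)nN$, and let $B\in\ell(\mathrm{cl}(y^{[j]}))\setminus\ell(y)$ have rank at most $k$. Then $m\preceq\mathrm{cl}(y^{[j]})$ for some $m\sqsubseteq B\in\mathcal T$. All names in $m$ have rank less than $k$. The nodes within distance $nN$ of $y^{[j]}$ have the form $y'^{[i]}$ with $i\ge knN$, so the induction hypothesis gives $m\preceq_{nN}\mathrm{cl}(y)$. By Lemma 1, $m\preceq\mathrm{cl}(y)$, and thus $B\in\ell(\mathrm{cl}(y))$.

Conversely, $\mathrm{cl}(y)\preceq\mathrm{cl}(y^{[j]})$. Taking $k=n$, the two labels agree whenever $j\ge n^2N$. The lemma follows by induction on $e$. ❑

**Proof of Lemma 8.** If two nodes are equivalent, every maximal $r$-successor of one is equivalent to an $r$-successor of the other. Each node $y$ examined by $\mathrm{Fold}$ is reached from $c$ by $i\le t$ steps to maximal successors. Hence $y\equiv\mathrm{cl}(q_y^{[d-i]})$ for some $q_y\in M$.

Since $d-i\ge n^3+t^2$, Lemma 7 gives $y\equiv_{t^2}\mathrm{cl}(q_y)$. The examined nodes thus fall into at most $n\le t$ classes, and $\mathrm{Fold}$ does not fail.

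Fix $y\in W$, reached in $i$ steps, and a role $r$. The maximal $r$-successors of $y$ and the nodes $\mathrm{cl}(p^{[d-i-1]})$, for $p$ an $r$-successor of $q_y$, cover each other. On $\mathrm{cl}(M)$, the relation $\preceq_{t^2}$ coincides with $\preceq$. By Lemma 7 again, the following two sets therefore cover each other:

- the nodes $\mathrm{cl}(q_{y'})$, for $y'$ an $r$-successor of $y$ in the folded graph;
- the $r$-successors of $\mathrm{cl}(q_y)$.

Also $\ell(y)=\ell(\mathrm{cl}(q_y))$. Hence $\{(y,z)\mid\mathrm{cl}(q_y)\preceq z\}$ and $\{(z,y)\mid z\preceq\mathrm{cl}(q_y)\}$ are simulations between the folded graph and $\mathrm{cl}(M)$. We may take $q_c=m$, which proves the lemma. ❑

**Proof of Theorem 2.** Every inclusion added to $\mathcal H$ has been checked by a membership query, so $\mathcal T\models\mathcal H$. Round $t$ takes time polynomial in $t$, $n$ and the counterexample. It adds at most $n$ inclusions, each with at most $t$ nodes. It remains to bound the number of rounds.

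Consider a round $t\ge n$ that receives a counterexample. Let $A$ have least rank among the names that $\mathrm{cl}$ adds in $J$. Let $m\sqsubseteq A$ be the inclusion given by Lemma 6, and charge the round to it. By Lemma 7,

$$m\preceq c\preceq\mathrm{cl}(a^{[d]})\equiv_{nN}\mathrm{cl}(a),$$

so $\mathrm{cl}(m)\preceq\mathrm{cl}(a)$ by Lemma 1.

By Lemma 8, folding returns a node equivalent to $\mathrm{cl}(m)$. Since $A$ does not occur in $m$, the test in Line 4 is passed. Other names whose rank is at least that of $A$ play no part in deriving $A$, so Line 5 deletes them. The round therefore adds an inclusion $b\sqsubseteq A$ in which $b\preceq\mathrm{cl}(m)$ and all names in $b$ have smaller rank than $A$.

Suppose a later round, with countermodel $J'$ and node $a'$, is charged to the same inclusion. Then $b\preceq\mathrm{cl}(m)\preceq\mathrm{cl}(a')$. The graphs $J'$ and $\mathrm{cl}(J')$ agree on all names of smaller rank than $A$, so $b\preceq a'$. As $J'$ satisfies $b\sqsubseteq A$, we get $A\in\ell(a')$, contrary to the choice of $a'$.

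Thus at most $n$ rounds are charged, and the answer 'yes' arrives by round $2n$. ❑

## E Proofs for Limits of Polynomial Time Learnability

For a node $y$, let $X_i(y)=\{p\in B\mid P_{i,p}\notin\ell(y)\}$. In a model of $\mathcal T_0$, inclusions (1) and (2) say the following.

- **(1′)** If $y'$ is a $u$-successor of $y$, with $u\in\{r,s\}$, then $\pi_u(X_i(y))\subseteq X_i(y')$.
- **(2′)** If $y'$ is a $v$-successor of $y$ and $p\in X_i(y)$, then $y'$ lacks some $P_{i',p'}$ with $p'\in Y_p$.

**Proof of Lemma 9.** We may assume $N\le2^n$. Let $C=\mathrm{cl}_{\mathcal T_0}(G)$. Since $A$ occurs in no body, $\mathrm{cl}_{\mathcal T_\sigma}(G)$ is $C$ with $A$ added at the nodes that simulate $m_\sigma$. For $y\in C$ consider two events.

- $E_1(y)$: for every $i$, the node $y$ has a light $v$-successor whose label contains $\ell(q_i)$, but it has no $v$-successor whose label contains $\sigma$.
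- $E_2(y)$: the node $y$ lacks at least $k/4=2n^2$ names of $\mathbf P$, and $\sigma\subseteq\ell(y)$.

For $E_1(y)$, fix such successors $y_1,\dots,y_n$, independently of $\sigma$. The node $y_i$ lacks at most $n$ names of $\mathbf P$, all in row $i$. So $\sigma\not\subseteq\ell(y_i)$ has probability at most $1/2$, independently for each $i$, and $\Pr[E_1(y)]\le2^{-n}$. Also $\Pr[E_2(y)]\le(1-\frac1{2n})^{2n^2}\le2^{-n}$. We show that the two closures agree when none of these $2N$ events occurs.

A simulation from $m_\emptyset$ that relates the $q_i$ only to light nodes yields a simulation from $m_\sigma$: since no $E_1(y)$ occurs, each node related to some $q_i$ has a $v$-successor to which $o$ can be related.

For the converse, let $R$ be the set of nodes of $C$ that simulate the node $q_i$ of $m_\sigma$, and assume that $R$ is non-empty. It suffices to show that all its members are light. The only names of $\mathbf P$ they can lack are in row $i$.

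Each $y\in R$ has a $v$-successor $y'$ with $\sigma\subseteq\ell(y')$. Since $E_2(y')$ does not occur, $y'$ lacks fewer than $k/4$ names of $\mathbf P$. Every point lies in fewer than $2k$ crosses, so (2′) gives

$$|X_i(y)|<2k\cdot k/4=|B|/2.$$

Let $h=\max_{y\in R}|X_i(y)|$. Because of the loops at $q_i$, each $y\in R$ has an $r$-successor and an $s$-successor in $R$. By (1′) and the maximality of $h$, the family of sets $X_i(y)$ of size $h$, with $y\in R$, is closed under $\pi_r$ and $\pi_s$. It therefore contains all $h$-element subsets of $B$. Since $h<|B|/2$,

$$2^n\ge N\ge\binom{|B|}{h}\ge2^h.$$

Hence $h\le n$, as required. ❑

**Proof of Lemma 10.** Assume that $E\in\ell(\mathrm{cl}^*(h))$ for every $h\sqsubseteq E\in\mathcal H$. We bound the number of $\tau$ for which one such inclusion is violated in $G_\tau$.

Let $y\in G_\tau$ violate $h\sqsubseteq E$. Since $G_\tau$ is a model of $\mathcal T_0$, we have $\mathrm{cl}_{\mathcal T_0}(h)\preceq y$, so $E\notin\ell(\mathrm{cl}_{\mathcal T_0}(h))$. By the definition of $\mathrm{cl}^*$, it follows that $E=A$, that $\mathrm{cl}_{\mathcal T_0}(h)$ has the name $Z$, and that it has light $v$-successors $y_1,\dots,y_n$ with $\ell(q_i)\subseteq\ell(y_i)$. Fix these successors independently of $\tau$.

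The name $Z$ forces $y=g_\tau$. The only successor of $g_\tau$ that can simulate $y_i$ is $(i,\tau_i,\tau_i)$, so $\tau_i\in X_i(y_i)$ for all $i$. The inclusion is thus violated for at most $n^n$ tuples $\tau$.

Since $2^nn^n<|B|^n$, some $G_\tau$ is a model of $\mathcal H$, and then $A\notin\ell(\mathrm{cl}_{\mathcal H}(g_\tau))$. ❑

**Proof of Lemma 11.** Since $h\preceq g_\tau$, we have $\ell(h)\subseteq\mathbf P\cup\{Z\}$, and $h$ has only $v$-successors. Every node reached from $h$ by a non-empty path has its label in $\mathbf P$. Call such a node *$i$-free* if no name of row $i$ occurs at it or at a node reachable from it by $r$- and $s$-edges.

We claim that the target $y$ of any $v$-edge in $h$ is $i$-free for some $i$. Otherwise, for each $i$, a word $u_i\in\{r,s\}^*$ leads from $y$ to a node with some name $P_{i,p_i}$. Let $\tau_i$ be the point that the permutations along $u_i$ move to $p_i$. In $G_\tau$, the node $y$ is simulated by the target of a $v$-edge, which has the form $(i,\tau_i,p)$. The only $u_i$-path from this node ends at a node $(i,p_i,p')$. That node lacks $P_{i,p_i}$, a contradiction.

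Relate $h$ to $m^+$, and each $i$-free node to $q_i$. The $r$- and $s$-successors of an $i$-free node are $i$-free, and $v$-edges are matched by the claim. This relation is a simulation, so $h\preceq m^+$.

Finally, the graph of $m^+$ is a model of $\mathcal T_0$, and the successors of its root are not light. Hence $A\notin\ell(\mathrm{cl}^*(m^+))$. ❑

**Proof of Theorem 3.** Treat the output as one more equivalence query. Run the learner against the following oracle for as long as the total size of its queries is at most $2^{n/2}$.

- A membership query $(\mathcal A,D(a))$ is answered by evaluating $D(a)$ in $\mathrm{cl}^*(\mathcal A)$. Symbols outside the signature are left unchanged.
- An equivalence query is answered according to Lemma 10, by the negative example $(h,E(h))$ or the positive example $(G_\tau,A(g_\tau))$.

The graphs in these membership queries and counterexamples have at most $2^{n/2}\mathrm{poly}(n)$ nodes in total. By Lemma 9 and a union bound, for large $n$ there is a $\sigma$ such that $\mathrm{cl}_{\mathcal T_\sigma}$ and $\mathrm{cl}^*$ agree on all of them. By Lemma 1, every answer is then correct for the target $\mathcal T_\sigma$. Every hypothesis so far has been refuted, so a correct learner must go on to exceed the total size $2^{n/2}$. This proves the first statement.

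For Point 1, a learner with positive queries receives only the examples $G_\tau$. A learner with bounded queries may also receive its own inclusions, which have size polynomial in $n$. In both cases the permitted running time is polynomial in $n$, a contradiction.

For Point 2, answer the hypothesis $\mathcal T_0\cup\{h\sqsubseteq A\}$ as follows. If $h\not\preceq g_\tau$ for some $\tau$, return the positive example $(G_\tau,A(g_\tau))$. Otherwise return the negative example $(m^+,A(m^+))$, which is a counterexample by Lemma 11. The argument above applies unchanged, and now every counterexample has size polynomial in $n$, whatever hypotheses the learner submits. ❑
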